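# Can linear programming machines and Gaussian SVM's fit noise for free?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparsity-based bounds use the support vectors of a classifier to estimate its risk from above. We show that they also yield estimates from below. Consider an $\ell_1$-penalized support vector machine (SVM), or a maximal $\ell_1$-margin classifier, trained on $n$ samples with a fixed dictionary of at most $\kappa n$ functions, $\kappa\ge1$. With probability at least $1-e^{-n}$, every extreme solution that fits $\Delta n$ mislabeled samples differs from the Bayes classifier on a set of measure at least $(e^{10}\kappa)^{-2/\Delta}$. This holds for every distribution and every dictionary. Hence, if the noise level is almost surely below $1/2$, these machines can overfit benignly only with superlinearly many features. This threshold is sharp. The proof rests on the upper bound theorem for polytopes.

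We then obtain an asymptotic bound of the same kind for the hinge loss SVM with Gaussian kernel and without offset, for inputs with bounded density on a cube and for widths that do not shrink too fast. It holds for all regularization parameters at once, and its constant does not depend on the dimension. For a fixed width and noise level below $1/2$, it follows that the $\nu$-SVM is inconsistent for every fixed $\nu$ below twice the Bayes risk.

## 1 Introduction

A data-dependent bound predicts the risk of a decision function from its behaviour on the training set. Steinwart [19] asked whether such bounds can account for the performance of SVM's on noisy problems. He found that several margin-based and sparsity-based bounds stay away from the Bayes risk $\mathcal R_P$ although the SVM is consistent. His analysis concerns slowly decreasing regularization, where the SVM fits almost none of the mislabeled samples. The question with which that work ends leads out of this regime: the $\nu$-SVM is almost optimal for $\nu$ slightly above $2\mathcal R_P$ (cf. [20]), but what happens for smaller $\nu$?

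Smaller values force the machine to fit a positive fraction of the noise. So this is an instance of a more basic question: can a margin classifier be consistent while its training error stays below $\mathcal R_P$? This phenomenon is now called benign overfitting (cf. [1]). Where it occurs, no bound consisting of the training error and a vanishing term can be valid.

For the least squares loss, general obstructions are known. Linear predictors with $O(n)$ features cannot overfit benignly, under weak assumptions on the distribution (cf. [9], [11]). Neither can the usual estimators with Laplace or Sobolev kernels in a fixed dimension (cf. [15], [4], [10]). These results do not transfer to classification, since a poor regression estimate may have the correct sign (cf. [14]). For maximal margin classifiers, the known analyses mostly use specific models such as Gaussian features or sub-Gaussian mixtures. We refer to [5] for the Euclidean margin and to [12], [23] for the $\ell_1$-margin. For the Gaussian kernel, [2] shows that overfitted classifiers have nearly exponential norms, and reports that they nevertheless perform well in experiments.

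Counting dimensions cannot give an obstruction for classification: univariate polynomials of degree less than $n$ can fit all labels of a noisy problem and still be consistent (cf. Proposition 1). We show that there is a distribution-free obstruction nevertheless. Hiding a mislabeled sample in a set of small measure costs *two* degrees of freedom, whereas a vertex of a linear program has only *one* for each active constraint. To our knowledge, the resulting Theorem 2 is the first to rule out benign overfitting of margin classifiers with $O(n)$ features without a model for the features. We also prove that the Gaussian SVM behaves like such a vertex up to $o(n)$ degrees of freedom. This gives a dimension-free lower bound along its whole regularization path, and in particular for $\nu<2\mathcal R_P$.

The geometric input is classical. Lemma 1 combines Seidel's proof of the asymptotic upper bound theorem [17] with the sampling argument of Clarkson and Shor [6]. Lemma 2 is a relative of the continuous upper bound theorem of Wagner and Welzl [24], and the union bound over subsamples is that of sample compression [13]. The new step is to condition on the correctly labeled support vectors only, and to apply the geometric estimate to the remaining ones.

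## 2 Preliminaries

Let $X$ be a measurable space, $Y:=\{-1,1\}$, and $P$ a probability measure on $X\times Y$ with marginal $P_X$. All functions on $X$ are assumed to be measurable, and probabilities refer to completed measures. We put $\operatorname{sign}0:=1$. The noise level is $s(x):=\min\{P(1|x),P(-1|x)\}$ and the Bayes classifier is $f_P(x):=\operatorname{sign}(2P(1|x)-1)$. We write
$$\mathcal R_P(f):=P(\operatorname{sign}f(x)\ne y),\qquad \mathcal R_P:=\mathcal R_P(f_P).$$
The training set $T=((x_1,y_1),\dots,(x_n,y_n))$ has law $P^n$, and $\hat{\mathcal R}_T(f)$ denotes the training error. A sample is *mislabeled* if $y_i\neq f_P(x_i)$.

For $f:X\to\mathbb R$ and $\gamma\ge0$ we define
$$E_\gamma(f):=\{x:\operatorname{sign}(f(x)+\gamma f_P(x))\ne f_P(x)\},\qquad I_\gamma(f):=\{i:x_i\in E_\gamma(f)\}.$$
The index is omitted if $\gamma=0$. Thus $E(f)$ is the set where $f$ disagrees with the Bayes classifier, and $I(f)$ contains every mislabeled sample that $f$ fits. We have
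$$\mathcal R_P(f)-\mathcal R_P=\int_{E(f)}(1-2s)\,dP_X\tag{1}$$
and
$$|\mathcal R_P(f)-\hat{\mathcal R}_T(f)|\le P_X(E(f))+\frac{|I(f)|}n+|\mathcal R_P-\hat{\mathcal R}_T(f_P)|.\tag{2}$$

Decision functions $f_T$ are *consistent* if $\mathcal R_P(f_T)\to\mathcal R_P$ in probability. We call $P$ *non-degenerate* if $s<1/2$ almost surely. For such $P$, consistency is equivalent to $P_X(E(f_T))\to0$ in probability. If $s\le s_0<1/2$, then (1) is at least $(1-2s_0)P_X(E(f))$. We therefore state our bounds for $P_X(E(f))$.

The set of samples *on the margin* is $F(f):=\{i:y_if(x_i)=1\}$. For a finite-dimensional affine space $A$ of functions and $J\subset\{1,\dots,n\}$ let
$$A_J:=\{g\in A:g(x_j)=y_j\text{ for all }j\in J\}.$$
The *defect* of $f\in A$ is $r(f,A):=\dim A_{F(f)}$. It vanishes if and only if the samples on the margin determine $f$ within $A$.

Finally, $o_P(1)$ denotes a term that tends to $0$ in probability.

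## 3 A lower bound based on the samples on the margin

The following result is the basis of all our estimates. It does not refer to any algorithm. The proof is given in the last section.

**Theorem 1.** *Let $P$ be arbitrary, $n\ge1$, $\gamma\ge0$ and $0<\delta\le1$. Let $\mathcal A$ be a finite family of finite-dimensional affine spaces of functions, not depending on $T$. For $f\in A\in\mathcal A$ put*
$$N(f,A):=\dim A_{F(f)\setminus I_\gamma(f)}.$$
*Then with probability at least $1-\delta$, all $A\in\mathcal A$ and all $f\in A$ with $2|I_\gamma(f)|>N(f,A)$ satisfy*
$$P_X(E_\gamma(f))\ \ge\ \exp\left(-\frac{16n+2\ln(|\mathcal A|/\delta)}{2|I_\gamma(f)|-N(f,A)}\right).$$

Dropping one equation raises the dimension by at most one. Hence $N(f,A)\le r(f,A)+|I_\gamma(f)|$, that is,
$$2|I_\gamma(f)|-N(f,A)\ \ge\ |I_\gamma(f)|-r(f,A).\tag{3}$$
For functions with defect zero, the dimension of $A$ has thus disappeared from the bound. The trivial estimate $N(f,A)\le\dim A$, with $\delta=e^{-n}$, gives another consequence.

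**Corollary 1.** *Let $P$ be non-degenerate, and let $f_T\in A_n$ be consistent, where $A_n$ is a linear space of dimension $N_n$ not depending on $T$. Then*
$$\mathcal R_P-\hat{\mathcal R}_T(f_T)\le\frac{N_n}{2n}+o_P(1).$$

In particular, a consistent classifier without training errors needs $(2\mathcal R_P-o(1))n$ features. The factor $2$ is exact.

**Proposition 1.** *Let $P_X$ be uniform on $[0,1]$ and $P(-1|x)=p\in(0,1/2)$. There are consistent polynomials $f_T$ of degree at most $2pn+n^{2/3}$ that satisfy $y_if_T(x_i)\ge1$ for all $i$ with probability tending to $1$.*

*Proof.* Take $f_T(x):=c\prod_{i:y_i=-1}(x-x_i)^2-1$. Its degree is admissible with probability tending to $1$; otherwise take $f_T:=1$. If $c=c(T)$ is large, all margins are at least $1$ and $P_X(f_T<0)\le1/n$. □

These polynomials minimize the empirical hinge loss. So some condition on the choice of the minimizer, such as a small defect, is indispensable.

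## 4 Treatment of linear programming machines

Fix a dictionary $\varphi_1,\dots,\varphi_M$ of real functions on $X$ and write $f_w:=\sum_jw_j\varphi_j$. For weights $\lambda_j\ge0$ we consider the problems
$$\min_{w\in\mathbb R^M}\ \sum_{j}\lambda_j|w_j|+\frac1n\sum_{i}\max\{0,1-y_if_w(x_i)\}\tag{4}$$
and
$$\min_{w\in\mathbb R^M}\ \sum_j\lambda_j|w_j|\quad\text{subject to}\quad y_if_w(x_i)\ge1\text{ for all }i.\tag{5}$$
They cover the $\ell_1$-penalized SVM with or without offset (cf. [25]), unregularized hinge loss minimization, and the maximal $\ell_1$-margin classifier of linear programming boosting (cf. [7]).

We call $f_w$ an *extreme solution* if $w$ is an extreme point of the solution set of (4) or (5) for some weights. The weights may depend on $T$. In particular, every unique solution is extreme.

**Theorem 2.** *Let $P$ be arbitrary, let the dictionary not depend on $T$, and put $\kappa:=\max\{1,M/n\}$. Then with probability at least $1-e^{-n}$, every extreme solution $f$ with $I(f)\ne\emptyset$ satisfies*
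$$P_X(E(f))\ \ge\ \big(e^{10}\kappa\big)^{-2n/|I(f)|}.$$

*Proof.* Let $f=f_w$ be an extreme solution and $K$ the support of $w$. Suppose that $v$ is supported in $K$ and that $f_v(x_i)=0$ for $i\in F(f)$. For small $|t|$ the point $w+tv$ is feasible and the objective is affine in $t$. Since $t=0$ is a minimum, the objective is constant, and extremality gives $v=0$.

Hence $|K|\le n$, and $f$ has defect zero in $\operatorname{span}\{\varphi_j:j\in K\}$. There are at most $\sum_{j\le n}\binom Mj\le(e\kappa)^n$ such spaces. Now apply Theorem 1 with $\gamma=0$ and $\delta=e^{-n}$, and use (3). □

On the event of the theorem we have
$$\frac{|I(f)|}{n}\le\frac{20+2\ln\kappa}{\ln\big(1/P_X(E(f))\big)}.$$
Together with (2), this bounds the gap between risk and training error in terms of the distance to the Bayes classifier.

**Corollary 2.** *Let $P$ be non-degenerate, and let $f_T$ be extreme solutions for dictionaries of size $M_n=O(n)$ not depending on $T$. If $f_T$ is consistent, then $\hat{\mathcal R}_T(f_T)\to\mathcal R_P$ in probability.*

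For these machines the training error is thus asymptotically exact whenever they are consistent. Equivalently, a persistent gap between test error and training error proves that they are suboptimal. The growth condition cannot be relaxed.

**Proposition 2.** *Let $P$ be as in Proposition 1 and $M_n/n\to\infty$. There are dictionaries of size $M_n$ and positive weights for which any solutions $f_T$ of (4) are consistent and satisfy $\hat{\mathcal R}_T(f_T)\to0$ in probability.*

## 5 Asymptotical treatment of Gaussian SVM's

Let $k(x,x'):=\exp(-\sigma^2\|x-x'\|_2^2)$, and let $H$ be its reproducing kernel Hilbert space. As in [19], we consider the SVM without offset,
$$f_{T,\lambda}:=\arg\min_{f\in H}\ \lambda\|f\|_H^2+\frac1n\sum_i\max\{0,1-y_if(x_i)\}.$$
Comparison with $0$ gives $\lambda\|f_{T,\lambda}\|_H^2\le1$. The solution $f$ is characterized by
$$2\lambda n f=\sum_ia_iy_ik(x_i,\cdot),\tag{6}$$
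where $a_i=1$ on $B(f):=\{i:y_if(x_i)<1\}$, $a_i\in[0,1]$ on $F(f)$, and $a_i=0$ otherwise. The samples with $a_i>0$ are the support vectors. If the $x_i$ are distinct, $f_{T,\lambda}$ is the hard margin SVM for all sufficiently small $\lambda$.

Throughout this section we assume:

**(G)** $X=[0,1]^d$, the measure $P_X$ has a bounded Lebesgue density, and $\sigma=\sigma_n>0$ is a deterministic sequence with $\sigma_n^2\,n^{-1/d}\to0$.

Let $\Pi_m$ be the space of polynomials of total degree at most $m$, and $u(x):=\exp(-\sigma^2\|x\|_2^2)$. The relation between Gaussian kernels and polynomials is familiar from the flat limit in interpolation (cf. [8]). What we need is that the samples on the margin exhaust almost all of the relevant polynomial space.

**Theorem 3.** *Assume (G) and let $0<\xi\le1$. With probability tending to $1$, for every $\lambda>0$ there are $m\le2n$ and $g\in u\Pi_m$ with*
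$$\|f_{T,\lambda}-g\|_\infty\le\frac1{3n}\qquad\text{and}\qquad r(g,u\Pi_m)\le\xi n.$$

We measure the amount of fitted noise by
$$\Delta_T(f):=\frac1n\big|\{i:y_i\ne f_P(x_i),\ y_if(x_i)\ge1/n\}\big|.$$

**Theorem 4.** *Assume (G) and let $0<\alpha\le1$. With probability tending to $1$, every $\lambda>0$ with $\Delta_T(f_{T,\lambda})\ge\alpha$ satisfies*
$$P_X(E(f_{T,\lambda}))\ \ge\ \exp\big(-17/\Delta_T(f_{T,\lambda})\big).$$

*Proof.* We use Theorem 3 with $\xi:=\alpha/20$, and Theorem 1 with $\mathcal A:=\{u\Pi_m:m\le2n\}$, $\gamma:=1/(2n)$ and $\delta:=1/n$. Write $f:=f_{T,\lambda}$ and $\Delta:=\Delta_T(f)$.

Since $\|f-g\|_\infty\le1/(3n)$, we have $E_\gamma(g)\subset E(f)$, and every sample counted by $\Delta$ belongs to $I_\gamma(g)$. By (3), the denominator in Theorem 1 is at least $0.95\,\Delta n$. For large $n$ the numerator is at most $16.15\,n$. □

The theorem covers every data-dependent choice of $\lambda$. Its constant depends neither on $d$ nor on the width or the density. The sample size from which it takes effect does depend on them.

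The $\nu$-SVM (cf. [16]), again without offset, minimizes the norm of
$$w_a:=\frac1n\sum_ia_iy_ik(x_i,\cdot)$$
over all $a\in[0,1]^n$ with $\sum_ia_i=\nu n$. Its decision function is the optimal $w_a$.

**Corollary 3.** *Assume (G) with a fixed $\sigma$, and let $\mathcal R_P>0$.*

*(i) With probability tending to $1$, the hard margin SVM $f_T$ satisfies $P_X(E(f_T))\ge\exp(-18/\mathcal R_P)$.*

*(ii) Let $0<\nu<2\mathcal R_P$. With probability tending to $1$, the $\nu$-SVM $f_T$ satisfies*
$$P_X(E(f_T))\ge\exp\Big(-\frac{35}{2\mathcal R_P-\nu}\Big).$$

*(iii) Let $P$ be non-degenerate and $\lambda_T\to0$ in probability, at any speed. If $f_{T,\lambda_T}$ is consistent, then its fraction of support vectors is at least $2\mathcal R_P-o_P(1)$.*

For non-degenerate $P$, part (ii) and (1) show that every fixed $\nu<2\mathcal R_P$ leaves a positive excess risk. We do not determine how this excess behaves as $\nu$ approaches $2\mathcal R_P$. The bound in (iii) was conjectured in [19] and proved for slowly decreasing regularization in [21]. Here the condition on the speed is replaced by consistency itself.

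For an SVM with Euclidean penalty and an arbitrary kernel of rank $O(n)$, the defect may exceed the number of fitted mislabeled samples. Whether such a machine can overfit benignly remains open.

## 6 Proofs

By a *half-space* of $\mathbb R^N$ we mean a set $\{h<0\}$ or $\{h\le0\}$, where $h$ is affine and possibly constant.

**Lemma 1.** *Let $H_1,\dots,H_K$ be half-spaces of $\mathbb R^N$, $K\ge N$. The number of $\ell$-element sets of the form $\{j:w\in H_j\}$, $w\in\mathbb R^N$, is at most*
$$2^{2N+\ell+1}\sum_{j\le N/2}\binom Kj.$$

*Proof.* The case $N=0$ is trivial. Choose one witness $w$ for each set. After a small shift of the functions $h_j$, we may assume that $H_j=\{h_j<0\}$ and that no $h_j$ vanishes at a witness. A further small perturbation preserves all these sets and puts the hyperplanes in general position: any $N$ gradients are independent, and no $N+1$ hyperplanes meet.

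For $R\subset\{1,\dots,K\}$ let $Q_R:=\{w:h_j(w)\ge0\text{ for }j\in R\}$. Fix a generic vector $c$. At a vertex of $Q_R$, write $c$ as a combination of the $N$ active gradients. All coefficients are nonzero. Let $J^-$ and $J^+$ index the negative and the positive ones. The vertex is the unique minimizer of $\langle c,\cdot\rangle$ on the face of $Q_R$ where $h_j=0$ for $j\in J^-$. It is also the unique maximizer on the face defined by $J^+$. One of these sets has at most $N/2$ elements. Hence $Q_R$ has at most $V:=2\sum_{j\le N/2}\binom Kj$ vertices.

The witnesses lie in distinct open cells of the arrangement. The closure of each such cell has a vertex, and at most $\ell$ of the $h_j$ are negative there. If $R$ is a uniformly random subset, this point is a vertex of $Q_R$ with probability at least $2^{-N-\ell}$. So there are at most $2^{N+\ell}V$ such points. Each is adjacent to $2^N$ cells. □

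**Lemma 2.** *Let $A$ be an affine space of functions of dimension $N\le2\ell$, where $\ell\ge1$, and let $0<\varepsilon\le1/2$. If $x_1,\dots,x_\ell$ are independent with law $P_X$, then the probability that some $g\in A$ satisfies*
$$x_1,\dots,x_\ell\in E_\gamma(g)\qquad\text{and}\qquad P_X(E_\gamma(g))\le\varepsilon$$
*is at most $2e^{6\ell}\varepsilon^{\ell-N/2}$.*

*Proof.* Denote this probability by $\pi$, and draw $K:=\lceil\ell/\varepsilon\rceil\ge N$ independent points. A given $\ell$-element set of indices equals $\{j:x_j\in E_\gamma(g)\}$ for some $g\in A$ with probability at least
$$\pi(1-\varepsilon)^{K-\ell}\ge\pi4^{-\ell}.$$
For each $x$, the set $\{g\in A:x\in E_\gamma(g)\}$ is a half-space of $A\cong\mathbb R^N$. Taking expectations in Lemma 1 therefore gives
$$\binom K\ell\,\pi\,4^{-\ell}\le2^{5\ell+1}\sum_{j\le N/2}\binom Kj.$$
We have $\binom K\ell\ge(K/\ell)^\ell$, and the sum is at most
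$$(K/\ell)^{N/2}(1+\ell/K)^K\le(K/\ell)^{N/2}e^\ell.$$
Thus $\pi\le2(128e)^\ell(\ell/K)^{\ell-N/2}$. It remains to note that $128e<e^6$ and $\ell/K\le\varepsilon$. □

**Proof of Theorem 1.** Fix $A\in\mathcal A$ and disjoint sets $I,J\subset\{1,\dots,n\}$, and condition on the samples in $J$. Then $A_J$ is fixed, while the $x_i$, $i\in I$, are independent with law $P_X$. Suppose that $A_J\neq\emptyset$ and $N:=\dim A_J<2|I|$. Put
$$\varepsilon:=\big(\delta e^{-8n}/|\mathcal A|\big)^{2/(2|I|-N)}\le e^{-8}.$$
By Lemma 2, the probability that some $g\in A_J$ has $I\subset I_\gamma(g)$ and $P_X(E_\gamma(g))\le\varepsilon$ is at most $2e^{-2n}\delta/|\mathcal A|$.

There are $3^n|\mathcal A|$ triples $(A,I,J)$, and $2\cdot3^ne^{-2n}\le1$. So with probability at least $1-\delta$ none of these events occurs. Given $f\in A$, we now choose $I:=I_\gamma(f)$ and $J:=F(f)\setminus I$. Then $f\in A_J$, and the assertion follows. □

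**Proof of Proposition 2.** The dictionary consists of the constant $1$ and the indicators of $M_n-1$ equal cells partitioning $[0,1]$. All weights equal $\lambda:=1/(2n)$. Only $n\,o_P(1)$ samples share their cell with another sample.

Fix the coefficient $b$ of the constant and optimize the other coefficients. An empty cell gets the coefficient $0$. A cell with a single sample gives it margin at least $1$, at the cost $\lambda\max\{0,1-y_ib\}$. The optimal cost of any other cell is a $\lambda$-Lipschitz function of $b$.

For $b<1$, the total cost therefore has slope at most $\lambda n(2p-1+o_P(1))$. So with probability tending to $1$, every solution has $b\ge1$. Then $E(f_T)$ is contained in the occupied cells, whose measure is at most $n/(M_n-1)$. Training errors occur only in shared cells. □

For the proof of Theorem 3 we need two lemmas on polynomial interpolation. From now on we assume (G). Let $|q|$ be the sum of the absolute values of the coefficients of a polynomial $q$. This norm is submultiplicative, and $\|q\|_\infty\le|q|\le C_d^m\|q\|_\infty$ on $\Pi_m$.

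The Remez inequality of Brudnyi and Ganzburg [3] states that
$$\|q\|_\infty\le(4d/\operatorname{vol}G)^m\sup_{x\in G}|q(x)|$$
for $q\in\Pi_m$ and $G\subset[0,1]^d$ of positive volume. Hence there is a constant $c_0\ge1$, depending only on $d$ and the bound on the density, with
$$P_X\big(x:|q(x)|\le\tau^m|q|\big)\le c_0\tau\qquad(0\ne q\in\Pi_m,\ m\ge1,\ \tau>0).\tag{7}$$

We write $D:=n^{1/d}$ and $\mu(\ell):=\lceil(d!\,\ell)^{1/d}\rceil$. The function $\mu$ is nondecreasing and subadditive, and $\dim\Pi_{\mu(\ell)}>\ell$.

**Lemma 3.** *There is a constant $c_1$, depending only on $d$ and $c_0$, with the following property. Let $x_1,\dots,x_\ell$ be independent with law $P_X$, $0<\beta<1$ and $t\ge1$. With probability at least $1-2e^{-t\ell}$, all but at most $2\beta\ell$ indices $j$ admit a polynomial $q_j$ with*
$$q_j(x_i)=\delta_{ij}\ \ (i\le\ell),\qquad\deg q_j\le\mu(\ell)+\mu(\lfloor\beta\ell\rfloor),\qquad|q_j|\le e^{c_1t\mu(\ell)/\beta}.$$

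*Proof.* Let $m:=\mu(\ell)$. Let $v(x)$ be the vector of all monomials of degree at most $m$, divided by $(\dim\Pi_m)^{1/2}$. Then $\|v(x)\|_2\le1$. For $J\subset\{1,\dots,\ell\}$ let $V(J)\le1$ be the volume of the parallelepiped spanned by the $v(x_j)$, $j\in J$, with $V(\emptyset):=1$.

Let $h_i$ be the distance of $v(x_i)$ from the span of its predecessors. This span is a proper subspace. Applying (7) to a unit normal vector and using $\dim\Pi_m\le(d+1)^m$, we see that, conditionally on the predecessors, $h_i\le\tau^m$ has probability at most $c_0\sqrt{d+1}\,\tau$. So the conditional expectation of $h_i^{-1/(2m)}$ is bounded by a constant. By Markov's inequality there is a constant $c_2$ such that
$$V(\{1,\dots,\ell\})=\prod_ih_i\ge e^{-c_2tm\ell}$$
with probability at least $1-e^{-t\ell}$.

On this event, put $\theta:=e^{-c_2tm/\beta}$ and choose $J$ maximizing $V(J)\theta^{-|J|}$. Comparison with the full set gives $|J|\ge(1-\beta)\ell$. Comparison with $J\setminus\{j\}$ shows that each $v(x_j)$, $j\in J$, has distance at least $\theta$ from the span of the others in $J$. Thus there are $p_j\in\Pi_m$ with $p_j(x_i)=\delta_{ij}$ for $i,j\in J$ and $|p_j|\le1/\theta$.

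Next, for every $G\subset\{1,\dots,\ell\}$ with $|G|\le\beta\ell$, choose $q_G\in\Pi_{\mu(\lfloor\beta\ell\rfloor)}$ with $|q_G|=1$ that vanishes at the points indexed by $G$ and depends only on them. Put $\tau:=c_0^{-1}(4e^t)^{-1/\beta}$. By (7), the probability that for some $G$ more than $\beta\ell$ indices $j\notin G$ satisfy $|q_G(x_j)|\le\tau^m$ is at most
$$4^\ell(c_0\tau)^{\beta\ell}=e^{-t\ell}.$$
Outside this event take $G:=\{1,\dots,\ell\}\setminus J$. For those $j\in J$ with $|q_G(x_j)|>\tau^m$, the polynomials $q_j:=p_jq_G/q_G(x_j)$ have the required properties. □

**Lemma 4.** *For every $\zeta>0$ there is a constant $c$ such that, with probability tending to $1$, the following holds. For all $I\subset\{1,\dots,n\}$ and $z\in[-1,1]^I$ there is a polynomial $q$ with*
$$q(x_i)=z_i\ \ (i\in I),\qquad\deg q\le\mu(|I|)+\zeta D,\qquad|q|\le e^{cD}.$$

*Proof.* Fix $\beta\le1/4$ with $\mu(\lfloor\beta n\rfloor)\le\zeta D$ for large $n$. Apply Lemma 3 to every nonempty $I$, with $\ell:=|I|$ and $t:=2\ln(en/\ell)$. The total probability of failure is at most $2\sum_{\ell=1}^n(\ell/(en))^\ell$, which tends to $0$.

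Let $\Lambda(I)$ be the smallest bound on $|q|$ that works for $I$ with the stated degree, so that $\Lambda(\emptyset)=0$. Let $I'\subset I$ be the set of exceptional indices in Lemma 3. Then $|I'|\le\ell/2$. If $q'$ interpolates on $I'$, then
$$q'+\sum_{j\in I\setminus I'}(z_j-q'(x_j))\,q_j$$
interpolates on $I$. Hence
$$1+\Lambda(I)\le(1+\Lambda(I'))\big(1+\ell e^{c_1t\mu(\ell)/\beta}\big).$$
For suitable constants, the logarithm of the last factor is at most
$$c'\ell^{1/d}\ln(en/\ell)\le c''D(\ell/n)^{1/(2d)}.$$
Since $\ell$ is at least halved in each step, these terms sum to $O(D)$. □

**Proof of Theorem 3.** We fix $\zeta\in(0,1)$, to be chosen at the end. The constants in $O(\cdot)$ may depend on $\zeta$, $d$ and $c_0$, and $n$ is always large. By (G) we have $L:=\ln(D/\sigma^2)\to\infty$ and $e^{-D}\le u\le1$.

The functions $\big((2\sigma^2)^{|\alpha|}/\alpha!\big)^{1/2}x^\alpha u(x)$, $\alpha\in\mathbb N_0^d$, form an orthonormal basis of $H$ (cf. [22, Sect. 4.4]). For $\zeta D\le m=O(D)$ this gives
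$$\|uq\|_H\le(m/\sigma^2)^{m/2}|q|\le e^{mL/2+O(D)}|q|\qquad(q\in\Pi_m).\tag{8}$$
The squares of the basis functions of degree greater than $m$ sum to the probability that a Poisson variable with mean $2\sigma^2\|x\|_2^2$ exceeds $m$. This is at most $(2d\sigma^2)^m/m!$. By the Cauchy–Schwarz inequality,
$$\min_{g\in u\Pi_m}\|f-g\|_\infty\le e^{-mL/2+O(D)}\|f\|_H\qquad(f\in H).\tag{9}$$

We work on the event of Lemma 4. Write $f:=f_{T,\lambda}$, $F:=F(f)$, $B:=B(f)$ and
$$m_j:=\mu(|F|)+j\lceil\zeta D\rceil.$$
The main step is to show that, with probability tending to $1$,
$$\|f\|_H\le e^{m_3L/2}\qquad\text{for all }\lambda>0.\tag{10}$$
Choose $b\in(0,1)$ such that $n':=\lceil bn\rceil$ satisfies $\mu(2n')\le\zeta D$ for large $n$.

*Case 1: $|B|<n'$.* Lemma 4 gives $q\in\Pi_{m_2}$ with $|q|\le e^{O(D)}$ and $(uq)(x_i)=y_i$ on $F\cup B$. By (6),
$$2\lambda n\|f\|_H^2=\sum_ia_iy_if(x_i)\le\sum_ia_i=2\lambda n\langle f,uq\rangle_H.$$
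So $\|f\|_H\le\|uq\|_H$, and (10) follows from (8) because $L\to\infty$.

*Case 2: $|B|\ge n'$.* Suppose that (10) fails for this $\lambda$. By (6), (8) and $\lambda\|f\|_H^2\le1$, every $q\in\Pi_{m_2}$ that vanishes at the points indexed by $F$ satisfies
$$\Big|\sum_{i\in B}y_i(uq)(x_i)\Big|\le e^{-\zeta DL/3}|q|.\tag{11}$$
Indeed, the left side equals $2\lambda n|\langle f,uq\rangle_H|\le2n\|uq\|_H/\|f\|_H$.

Now fix disjoint sets $F,B$ with $|B|\ge n'$, and fix signs $(y_i)_{i\in B}$. There are at most $4^n$ choices. Let $\Omega$ be the event that (11) holds for all such $q$. It depends only on $x_1,\dots,x_n$.

Fix $B'\subset B$ with $|B'|=n'$. Let $\Omega'$ be the same event with the points $x_i$, $i\in B'$, replaced by independent copies $x_i'$. Conditioning on the other points and using Jensen's inequality gives $\Pr(\Omega)^2\le\Pr(\Omega\cap\Omega')$. On $\Omega\cap\Omega'$, all $q$ as above satisfy
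$$\Big|\sum_{i\in B'}y_i\big((uq)(x_i)-(uq)(x_i')\big)\Big|\le2e^{-\zeta DL/3}|q|.\tag{12}$$

Apply Lemma 3 to the $\ell:=|F|+2n'\le2n$ points $x_i$, $i\in F\cup B'$, and $x_i'$, $i\in B'$, with $\beta:=b/5$ and $t:=2/b$. Then $2\beta\ell<n'$ and $t\ell\ge4n$. So with probability at least $1-2e^{-4n}$, there are $j\in B'$ and $q_j\in\Pi_{m_2}$ with $|q_j|\le e^{O(D)}$ such that $q_j(x_j)=1$ and $q_j$ vanishes at the other $\ell-1$ points.

For this polynomial, (12) would give $e^{-D}\le e^{-\zeta DL/3+O(D)}$, which is false for large $n$. Hence $\Pr(\Omega)\le\sqrt2\,e^{-2n}$. Since $4^ne^{-2n}\to0$, the union bound completes the proof of (10).

By (9) and (10) there is $g_0\in u\Pi_{m_4}$ with $\|f-g_0\|_\infty\le e^{-\zeta DL/3}$. Lemma 4 gives $q\in\Pi_{m_1}$ with $(uq)(x_i)=y_i-g_0(x_i)$ on $F$ and $|q|\le e^{-\zeta DL/3+O(D)}$. Then $g:=g_0+uq$ satisfies $F\subset F(g)$ and $\|f-g\|_\infty\le1/(3n)$.

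Lemma 4 also shows that the evaluations at the points indexed by $F$ are linearly independent on $u\Pi_{m_4}$. Therefore
$$r(g,u\Pi_{m_4})\le\dim\Pi_{m_4}-|F|\le\frac{\big((d!\,|F|)^{1/d}+5\zeta D\big)^d}{d!}-|F|\le C_d'\,\zeta n,$$
where $C_d'$ depends only on $d$. We choose $\zeta$ with $C_d'\zeta\le\xi$. Then also $m_4\le\dim\Pi_{m_4}\le2n$. □

**Proof of Corollary 3.** The hard margin SVM has $\Delta_T=\hat{\mathcal R}_T(f_P)=\mathcal R_P+o_P(1)$. So (i) follows from Theorem 4.

For the other parts, let $a\in[0,1]^n$ depend on $T$ and satisfy $\|w_a\|_H=o_P(1)$. For every $\varphi\in H$ we have
$$\Big|\frac1n\sum_ia_iy_if_P(x_i)\Big|\le\|w_a\|_H\|\varphi\|_H+\frac1n\sum_i|\varphi(x_i)-f_P(x_i)|.$$
The Gaussian kernel is universal (cf. [18]), so $H$ is dense in $L_1(P_X)$. The left side is therefore $o_P(1)$, which means that
$$\frac1n\sum_{i\text{ mislabeled}}a_i=\frac1{2n}\sum_ia_i+o_P(1).\tag{13}$$

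(ii) The variables $a_i^0:=s(x_i)/P(y_i|x_i)\in[0,1]$ have mean $2\mathcal R_P>\nu$, and $\mathbb E(a_i^0y_i\,|\,x_i)=0$. Hence $\mathbb E\|w_{a^0}\|_H^2\le1/n$. With probability tending to $1$, a multiple of $a^0$ by a factor at most $1$ is feasible. So the optimal $a$ satisfies (13).

By optimality there is a number $\rho$ such that $y_iw_a(x_i)\ge\rho$ if $a_i<1$, and $y_iw_a(x_i)\le\rho$ if $a_i>0$. The $x_i$ are almost surely distinct and $k$ is strictly positive definite. Hence $0<\|w_a\|_H^2\le\nu\rho$, and (6) shows that $w_a/\rho=f_{T,\rho/2}$.

By (13), at most $(\nu/2+o_P(1))n$ mislabeled samples have $a_i=1$. All the other mislabeled samples have margin at least $1$ under $f_{T,\rho/2}$. Thus
$$\Delta_T(f_{T,\rho/2})\ge\mathcal R_P-\nu/2-o_P(1),$$
and Theorem 4 applies.

(iii) Consistency and Theorem 4 give $\Delta_T(f_{T,\lambda_T})=o_P(1)$. So $(\mathcal R_P-o_P(1))n$ mislabeled samples have $a_i=1$ in (6). Moreover,
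$$\|w_a\|_H=2\lambda_T\|f_{T,\lambda_T}\|_H\le2\sqrt{\lambda_T}.$$
By (13), the number of support vectors is at least $\sum_ia_i\ge(2\mathcal R_P-o_P(1))n$. □
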